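\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{definition}{\sc Definition}
\newtheorem{rem}{\sc Remark}
\newenvironment{pf}[1][]{\par{\sc Proof#1.}\ \rm}{\hspace*{\fill}$\bullet$\vspace{1ex}\par}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\Diamond$\end{rem}}
\newcommand{\N}{{\cal N}}
\newcommand{\E}{{\bf E}}
\newcommand{\M}{{\bf M}}
\newcommand{\ov}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Algorithmic Identification of All Finitely Explainable Ergodic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which probabilities can an algorithm identify in the limit from one infinite
data sequence, if no list of candidates is supplied and the source is not
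assumed to be computable? We answer this for stationary ergodic sources on a
finite alphabet. A guess is a coin-tossing program that may stall. It is
correct if its output, conditioned on being infinite, has exactly the law of
the source. We show that a correct guess exists if and only if, with
probability bounded away from zero, the Kolmogorov complexity of a sample
given its length exceeds its Shannon code length by at most a constant.
A single computable learner identifies all these sources: almost surely all
but finitely many of its guesses are correct. They are also exactly the
ergodic sources on which Solomonoff's predictor has bounded excess loss.
For i.i.d.\ data they are the computable ones. For dependent data there are
more: we construct a mixing source of this kind whose output is almost surely
not Martin-L\"of typical for any computable measure. Without stationarity the
characterization fails, even for independent bits. The main tool is the lower
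envelope of a set of stationary measures, which turns approximate
probabilities into exact ones.
\end{abstract}

\section{Introduction}\label{sect.0}
A learner listens to a source of sentences and wants to end up speaking like
it, with the same probabilities. Vit\'anyi and Chater \cite{VC13,VC17} study
this task in Gold's framework of identification in the limit \cite{Go67}.
They argue that an algorithm can acquire only a finite description, and hence
that the target must be computable. They then identify the target, provided it
belongs to a computably enumerable (c.e.) or co-c.e.\ list of halting
algorithms. No such list contains all computable probabilities, and in their
model no algorithm learns all of them \cite{BFMS18}.

We examine the step from ``has a finite description'' to ``is computable.''
A description is useful if it tells us something about samples of every size.
A very weak form of this demand is that a sample should have a fair chance of
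being compressible about as well as by someone who knows the true
probabilities. We call such a source \emph{finitely explainable}. The
definition does not require the codes for different sample sizes to be related
to each other, nor does it require them to work on most samples.

At the other extreme, one may ask for a single program that produces an
infinite sequence with exactly the right law. If the program must do so with
probability one, the source is computable. We allow it to stall, and require
the exact law on the event that it does not. Our main result is that for
stationary ergodic sources the weak demand implies the strong one, and that
one algorithm finds such programs for all these sources.

We treat two cases. In the first the data are independent and identically
distributed (i.i.d.) natural numbers, and finite explainability turns out to
be computability. In the second the alphabet is finite and the data are
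stationary and ergodic, and it turns out to be strictly more.

\subsection{Preliminaries}
The alphabet $L$ is a finite set or the set $\N$ of natural numbers. For a
probability measure $\mu$ on $L^\infty$, let $\mu(y)$ be the probability that
the sequence starts with $y$, and let $\mu_n$ be the resulting distribution on
$L^n$. We write $x_{1:n}=x_1\ldots x_n$. Logarithms are binary and $K$ is
prefix Kolmogorov complexity. No measure is assumed computable unless we say so.

\begin{definition}\label{def.fe}\rm
A measure $\mu$ is \emph{finitely explainable} if there is an integer
$c\geq1$ such that for all $n$
\begin{equation}\label{eq.fe}
\mu_n\{y\in L^n: K(y|n)\leq \log 1/\mu(y)+c\}\geq 1/c .
\end{equation}
\end{definition}

\begin{definition}\label{def.gen}\rm
A \emph{generator} is a Turing machine with no input, a fair coin, and a
one-way output tape. It \emph{generates $\mu$ with yield $\gamma>0$} if its
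output is infinite with probability $\gamma$ and, conditioned on this event,
has law $\mu$.
\end{definition}

The measures generated with yield 1 are the computable measures. A
\emph{learner} is a total map from finite sequences to generators. It
\emph{identifies} $\mu$ if, for $\mu$-almost every $x$, its guess on $x_{1:n}$
generates $\mu$ for all but finitely many $n$. This is behaviorally correct
identification. If moreover the guesses are eventually the same machine, the
learner identifies $\mu$ \emph{syntactically}.

A \emph{table family} is an algorithm that for every $n$ halts and prints a
finitely supported, rational-valued probability distribution $P_n$ on $L^n$.
The $P_n$ need not be marginals of one another. Total variation distance,
with values in $[0,1]$, is denoted by $d$.

\subsection{Related work}\label{sect.rel}
Identification from an effective list of computable probabilities is due to
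Angluin \cite{An88} for i.i.d.\ data, and to Vit\'anyi and Chater \cite{VC13}
for dependent data. Barron and Cover \cite{BC91} identify computable i.i.d.\
sources by an incomputable minimum description length rule. Bienvenu,
Figueira, Monin and Shen \cite{BFMS18} show that no algorithm learns programs
computing all computable Bernoulli measures, even in the behaviorally correct
sense. They also give an algorithm which, on data typical for a computable
measure, eventually guesses only measures for which the data are typical.
These measures may keep changing and need not equal the source. The oracles
that learn all computable measures syntactically are the high ones
\cite{BS17,BFS18}. All these identification results concern computable
targets.

Definition~\ref{def.fe} has a deterministic ancestor. For the point mass at
$x$ it says that $K(x_{1:n}|n)$ is bounded, and then $x$ is computable by a
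theorem of Meyer \cite{Lo69}. Our Lemma~\ref{lem.table} adapts the counting
argument behind that theorem. A sequence that a generator prints with positive
probability is also computable \cite{LMSS56}. V'yugin \cite{Vy12} proved the
analog for parametric families with an effective consistent estimator, such as
the Bernoulli family. The equivalences in Theorem~\ref{theo.iid} are of this
kind. For ergodic sources such arguments are not available, because
frequencies need not converge at a computable rate.

V'yugin \cite{Vy98} constructed generators that, with probability close to 1,
print sequences typical for no computable measure. Hoyrup \cite{Ho14}
constructed incomputable ergodic measures whose average is computable. Almost
all sequences from his measures are typical for that average.
Theorem~\ref{theo.ex} obtains V'yugin's phenomenon in a stationary mixing
source. Its use of long, slowly changing regimes goes back to constructions
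such as that of Ryabko \cite{Ry88}.

Our learner uses two known devices. One is the search through pairs of a
candidate and a bound on its misfit, as in \cite{VC13,BS17}. The other lets the
guessed program carry on a search that the learner cannot finish, as in
Harrington's theorem \cite{CS83}, in learning with limiting programs
\cite{CJS92}, and in \cite{BFMS18}. What is new, to our knowledge, is the
passage from rough finite descriptions to an exact generator, and the list of
certified generators to which these devices can then be applied.

\subsection{Results}
Section~\ref{sect.1} treats i.i.d.\ drawing (Theorem~\ref{theo.iid}).
Section~\ref{sect.2} contains the main results. A stationary ergodic measure
has a generator exactly when it is finitely explainable
(Theorem~\ref{theo.char}), and one computable learner identifies all such
measures (Theorem~\ref{theo.learn}). They include measures singular to every
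computable measure (Theorem~\ref{theo.ex}). Stationarity cannot be dropped
(Theorem~\ref{theo.ind}). Section~\ref{sect.3} derives a converse to
Solomonoff's prediction theorem, and Section~\ref{sect.4} concludes.
Appendices~\ref{app.comp}--\ref{app.meas} state the standard facts we use.
The theorems are proved in Appendix~\ref{app.proofs}.

\section{Probability Mass Functions and I.I.D. Drawing}\label{sect.1}
For a probability mass function $p$ on $\N$, let $p^\infty$ be the law of an
i.i.d.\ sequence drawn from $p$.

\begin{theorem}\label{theo.iid}
{\sc I.I.D. Identification Without a List}
For a probability mass function $p$ on $\N$ the following are equivalent:
$p^\infty$ is finitely explainable; $p^\infty$ has a generator; $p$ is
computable. One computable learner identifies $p^\infty$ for all such $p$.
\end{theorem}

In outline, \eqref{eq.fe} gives a table family that shares a fixed amount of
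mass with the true distribution at every sample size. Frequencies converge at
a known rate, so only finitely many $p$ can stand in this relation to one
family, and each of them can be isolated and computed. The learner is
described after Theorem~\ref{theo.learn}.

\begin{remark}\label{rem.limits}
Two features of our model are unavoidable for a computable learner, already
for coins with a computable bias $p$.

First, the guesses must be allowed to stall. From a generator with yield at
least $2/3$ one computes $p$ by a majority vote on long outputs. So a learner
whose yields were eventually that large would contradict
\cite[Theorem~5]{BFMS18}.

Second, the convergence cannot be syntactic. This is Gold's argument. Fix a
learner that identifies all these coins, a rational interval $I\subset(0,1)$,
and a time $t$. Only finitely many guesses are possible at time $t$, so all of
them are wrong for some rational $p$ inside $I$. For this $p$ the guess almost
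surely changes later. Hence a search finds $t'>t$ and a closed subinterval, at
most half as long, throughout which a change in $(t,t']$ has probability above
$1/2$. Iterating gives a computable $p$ for which there are infinitely many
changes with probability at least $1/2$.
\end{remark}

\section{Stationary Ergodic Measures}\label{sect.2}
From now on $L$ is finite. Let $\M$ be the universal lower semicomputable
semimeasure (Appendix~\ref{app.meas}), and let $H$ denote Shannon entropy.

\begin{theorem}\label{theo.char}
{\sc Exact Generation}
For a stationary ergodic measure $\rho$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\rho$ is finitely explainable.
\item[(ii)] $\rho$ has a generator.
\item[(iii)] For every $\epsilon>0$, $\rho$ has a generator with yield above
$1-\epsilon$.
\item[(iv)] For every $\epsilon>0$ there is a table family with
$d(\rho_n,P_n)\leq\epsilon$ for all $n$.
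\item[(v)] There is a constant $C$ with $\rho(y)\leq C\,\M(y)$ for all
$y\in L^*$.
\item[(vi)] $\E_\rho K(x_{1:n}|n)\leq H(\rho_n)+O(1)$.
\end{enumerate}
\end{theorem}

The essential implication is from (i) to (ii), and it goes as follows. As in
the i.i.d.\ case we obtain a table family that overlaps every $\rho_n$. We
discard the strings whose word frequencies are far from $\rho$, and consider
the set $S$ of \emph{all} stationary measures that overlap what remains. We
cannot locate $\rho$ in $S$. However, if the discarding is done properly, every
member of $S$ contains $\rho$ as an ergodic component, with weight bounded
below. The lower envelope $\theta(y)=\min_{\phi\in S}\phi(y)$ is approximated
from below by linear programming, so it describes a generator. The law of its
infinite outputs is nonzero, stationary, and bounded by $\rho$. By ergodicity
it is a multiple of $\rho$.

\begin{theorem}\label{theo.learn}
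{\sc Ergodic Identification Without a List}
One computable learner identifies every finitely explainable stationary
ergodic measure. Almost surely the yield of its guesses is eventually a
positive constant. With an oracle for the halting problem, one learner
identifies all these measures syntactically, with yield at least $1/2$.
No learner identifies any other stationary ergodic measure.
\end{theorem}

The difficulty is that a generator can fit the data and still be wrong, since
its law can be a mixture of the source with something else. We give a test on
table families whose failure can be detected with the halting oracle. Every
family that passes yields a generator of an ergodic measure, and every source
in Theorem~\ref{theo.char} has a family that passes. The oracle learner
chooses among these generators by likelihood ratios. The computable learner
guesses a program that picks one of them at random, and lets it run only as
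long as approximations to the oracle learner keep endorsing it.

\begin{remark}
The boundary in Theorem~\ref{theo.learn} is not peculiar to generators.
Suppose any kind of finite hypothesis lets us compute, or sample from, a
distribution $Q_n$ for each $n$, with $\sup_n d(\rho_n,Q_n)<1$. The proof that
(iv) implies (i) shows that $\rho$ is then finitely explainable.
\end{remark}

The next theorem shows that these sources go beyond computable measures, even
if we ask only for \emph{some} computable measure for which the data are
typical, as \cite{VC13} does.

\begin{theorem}\label{theo.ex}
{\sc An Identifiable Source Without a Computable Measure}
There are a stationary mixing measure $\rho$ on $\{0,1\}^\infty$ and a table
family with $\rho(y)\leq 24P_n(y)$ for all $n$ and all $y\in\{0,1\}^n$, such
that $\rho$-almost every sequence is typical for no computable measure.
\end{theorem}

The source is a coin whose bias is perturbed by infinitely many slow hidden
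Markov chains. The direction of each perturbation is chosen against a
computable measure, and we may have to wait arbitrarily long for that measure
to be computed. The chain is then made so slow that it is effectively frozen
on all sample sizes tabulated in the meantime. Those tables can afford to
cover both directions.

\begin{remark}
By \eqref{eq.coding} this $\rho$ is finitely explainable, so the learner of
Theorem~\ref{theo.learn} identifies it. By Appendix~\ref{app.kolm}, almost
every $x$ also satisfies
\[
\sup_n\{\log 1/P_n(x_{1:n})-K(x_{1:n})\}<\infty .
\]
Thus one program, told the sample size, supplies a model that fits each
initial segment within a fixed constant. Yet no computable measure does so.
Meyer's theorem does not extend from computable sequences to typical ones.
\end{remark}

\begin{theorem}\label{theo.ind}
{\sc Stationarity Is Needed}
There is a measure $\mu$ on binary sequences, with independent coordinates,
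such that $\E_\mu K(x_{1:n}|n)\leq H(\mu_n)+O(1)$, and a set $G$ with
$\mu(G)=1$, such that every generator outputs a member of $G$ with probability
zero. In particular, $\mu$ is finitely explainable and has no generator.
\end{theorem}

\section{Prediction}\label{sect.3}
A semimeasure $\nu$ predicts the symbol $a$ after $y$ with probability
$\nu(ya)/\nu(y)$. Up to an additive constant, its cumulative logarithmic loss
on $x_{1:n}$ exceeds that of the true measure by
$\log(\rho(x_{1:n})/\nu(x_{1:n}))$. Solomonoff's theorem \cite{So78} rests on
the fact that for $\nu=\M$ this excess is bounded whenever $\rho$ is
computable. We can now say for which ergodic sources it is bounded.

\begin{corollary}\label{cor.pred}
Let $\rho$ be stationary and ergodic. If $\rho$ is finitely explainable, the
excess loss of $\M$ is bounded above by a constant on all data. Otherwise it
tends to infinity almost surely. For the source of Theorem~\ref{theo.ex} the
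first alternative holds, while the excess loss of every computable measure
tends to infinity almost surely.
\end{corollary}

\begin{pf}
The first statement is (v). The ratio $\M(x_{1:n})/\rho(x_{1:n})$ is a
positive supermartingale and converges almost surely. If its limit is positive
with positive probability, so is its infimum, and \eqref{eq.coding} gives
\eqref{eq.fe}. This proves the second statement. In Theorem~\ref{theo.ex}, the
sequences typical for a computable $\nu$ have $\nu$-measure 1 and
$\rho$-measure 0. So the two measures are singular, and
$\nu(x_{1:n})/\rho(x_{1:n})\to0$ almost surely.
\end{pf}

Thus there is a stationary source on which the ideal predictor outperforms
every computable predictor by an unbounded amount, including predictors
designed for that one source.

\section{Conclusion}\label{sect.4}
For a stationary ergodic source on a finite alphabet there are two
possibilities. In the first, its samples can be coded with bounded redundancy,
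a finite program generates it exactly, and one fixed algorithm finds such
programs from the data. In the second, no generator is correct and even
Solomonoff's predictor has unbounded excess loss. For i.i.d.\ sources the
dividing line is computability. For ergodic sources it is finite
explainability.

The guarantees concern infinite runs. A guessed generator may stall, stalling
cannot in general be recognized, and the yield reached by the computable
learner depends on the source and the data. We give no bound on the time of
convergence. Remark~\ref{rem.limits} shows that neither uniformly high yield
nor syntactic convergence is possible for a computable learner.

\appendix

\subsection{Computability}\label{app.comp}
See \cite{DH10,LV08} for the facts on computability, complexity and
semimeasures used here. A real function is \emph{lower semicomputable} if it
is the nondecreasing limit of a computable sequence of rational functions. It
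is then computable with the halting oracle $0'$. A set is $\Pi_2$ if it is
defined by a condition $\forall u\exists v$ followed by a decidable predicate.
Equivalently, its complement is c.e.\ in $0'$. By the \emph{limit lemma}, a
total integer-valued $0'$-computable function $g$ has a computable
approximation with $g(y,s)=g(y)$ for all large $s$.

A subset of $[0,1]^{\N}$ is \emph{effectively closed} if its complement is a
c.e.\ union of basic open rational boxes. An isolated point of such a set is
computable. Indeed, intersect the set with a closed rational box that isolates
the point. By compactness, finitely many of the enumerated boxes then confine
any given coordinate to an arbitrarily short interval.

\subsection{Kolmogorov Complexity}\label{app.kolm}
The function $2^{-K(y|n)}$ is lower semicomputable, and its sum over $y$ is at
most 1. If $u_n\geq0$ is lower semicomputable uniformly in $n$ and
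$\sum_y u_n(y)\leq1$, the coding theorem gives
\begin{equation}\label{eq.coding}
K(y|n)\leq\log 1/u_n(y)+O(1).
\end{equation}
A sequence $x$ is \emph{typical} (Martin-L\"of random) for a computable
measure $\nu$ if
\[
\sup_n\{\log1/\nu(x_{1:n})-K(x_{1:n})\}<\infty .
\]
By Kraft's inequality this supremum is finite $\nu$-almost surely for every
measure $\nu$, computable or not. We use Solovay's criterion. Let
$V_1,V_2,\ldots$ be a computable sequence of finite unions of cylinders, and
let $\nu$ be computable with $\sum_m\nu(V_m)<\infty$. Then a sequence typical
for $\nu$ lies in only finitely many $V_m$.

\subsection{Measures, Semimeasures, and Stationarity}\label{app.meas}
Let $\lambda$ be the empty word. A \emph{semimeasure} is a function
$\theta:L^*\to[0,1]$ with $\theta(y)\geq\sum_a\theta(ya)$. The probability
that the output of a generator starts with $y$ is a lower semicomputable
semimeasure with $\theta(\lambda)=1$. Conversely, every such semimeasure comes
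from a generator, which can be found effectively \cite{ZL70,LV08}. We use the
same name for both. The probability that the output is infinite and starts
with $y$ is
\[
\bar\theta(y)=\lim_{k\to\infty}\sum_{z\in L^k}\theta(yz)\leq\theta(y).
\]
So $\theta$ generates $\mu$ with yield $\gamma$ exactly when
$\bar\theta=\gamma\mu$. The semimeasure $\M$ is lower semicomputable and
dominates every other such semimeasure up to a constant factor.

For a semimeasure $\theta$ and a measure $\rho$, the ratio
$\theta(x_{1:n})/\rho(x_{1:n})$ is a nonnegative supermartingale under $\rho$.
It is therefore almost surely bounded and convergent. If $\theta$ is a measure
singular to $\rho$, the limit is 0.

For nonnegative functions $u,v$ on $L^n$, put $|u|=\sum_yu(y)$ and define the
\emph{overlap}
\begin{equation}\label{eq.ov}
\ov{u}{v}=\sum_y\min\{u(y),v(y)\}
=\min_{A\subseteq L^n}\{u(A)+v(L^n\setminus A)\}.
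\end{equation}
It does not decrease if we increase $u$ or $v$, or pass to marginals. For
probability distributions, $d(u,v)=1-\ov{u}{v}$. If
$d(\phi_n,\psi_n)\leq\epsilon$ for all $n$, then
$|\phi(A)-\psi(A)|\leq\epsilon$ for all Borel sets $A$.

Let $L$ be finite and let $w_1,w_2,\ldots$ list the nonempty words. For
$y\in L^n$, let $f(y)$ be the vector whose $i$th entry is the number of
occurrences of $w_i$ in $y$, divided by $n$. We regard a measure $\rho$ as the
vector $(\rho(w_i))_i$. These vectors lie in a compact space with metric
$\Delta(g,g')=\sum_i2^{-i}|g_i-g'_i|$. A finite measure $\phi$ is
\emph{stationary} if $\phi(y)=\sum_a\phi(ay)$ for all $y$.

We use the ergodic theorem and the ergodic decomposition in the following form
\cite{Sh96}. If $\phi$ is stationary, then for $\phi$-almost every $x$ the
limit $f(x)=\lim_nf(x_{1:n})$ exists and is a stationary ergodic probability
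measure. If $\rho$ is stationary and ergodic, the shift-invariant set
$R_\rho=\{x:f(x)=\rho\}$ has $\rho$-measure 1. Hence distinct ergodic measures
are singular. Moreover, for every finite stationary measure $\phi$,
\begin{equation}\label{eq.comp}
\phi(\,\cdot\,\cap R_\rho)=\phi(R_\rho)\,\rho .
\end{equation}
To see this, note that the left side is stationary. Its value on a word is
therefore the integral over $R_\rho$ of the limiting frequency of that word.

\subsection{Proofs of the Theorems}\label{app.proofs}
The first two lemmas hold both for finite $L$ and for $L=\N$.

\begin{lemma}\label{lem.table}
If $\mu$ is finitely explainable, there are a rational $\delta>0$ and a table
family with $\ov{\mu_n}{P_n}\geq\delta$ for all $n$.
\end{lemma}

\begin{pf}
Put $m_n(y)=2^{-K(y|n)}$ for $y\in L^n$. By \eqref{eq.fe},
$\ov{\mu_n}{m_n}\geq2\delta$, where $\delta=2^{-c-1}/c$. Let
$a=\limsup_n|m_n|$, so that $2\delta\leq a\leq1$. Fix a rational
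$q\in(a-\delta/2,a)$, and fix $n_0$ with $|m_N|<a+\delta/2$ for all
$N\geq n_0$.

Given $n$, search for $N\geq\max\{n,n_0\}$ and a finitely supported rational
lower approximation $u\leq m_N$ with $|u|>q$. The search halts by the choice of
$q$. We have $|m_N-u|<\delta$, and so $\ov{\mu_N}{u}\geq\delta$. Print the
marginal of $u/|u|$ on the first $n$ symbols. Neither normalizing nor taking
the marginal decreases the overlap.
\end{pf}

\begin{lemma}\label{lem.learn}
Let $\theta_1,\theta_2,\ldots$ be a computable list of generators and let $V$
be a $\Pi_2$ set. Suppose that for $j\in V$ the generator $\theta_j$ generates
a measure $\rho_j$ with $\rho_j/2\leq\theta_j\leq\rho_j$, and that any two of
these measures are equal or singular. Then a $0'$-computable learner identifies
all $\rho_j$, $j\in V$, syntactically, with yield at least $1/2$. A computable
learner identifies them all, with yield that is almost surely eventually
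constant.
\end{lemma}

\begin{pf}
Let $\Theta=\sum_{j\geq1}2^{-j}\theta_j$. A pair $(j,c)$ of positive integers
is \emph{refuted} on $x$ if $j\notin V$, or if
$\theta_j(x_{1:m})<2^{-c}\Theta(x_{1:m})$ for some $m$. Refutations can be
enumerated with the oracle $0'$. Order the pairs effectively. Let $g(x_{1:n})$
be the first component of the first pair that is not refuted within $n$ steps
of this enumeration, using only $x_{1:n}$. Then $g$ is total and
$0'$-computable.

Let the source be $\rho=\rho_i$ with $i\in V$. Almost surely $\Theta/\rho$ is
bounded along $x$. Since $\theta_i\geq\rho/2$, some pair $(i,c)$ is never
refuted. If $j\in V$ and $\rho_j\neq\rho$, then almost surely
\[
\theta_j(x_{1:m})/\Theta(x_{1:m})\leq
2^{i+1}\rho_j(x_{1:m})/\rho(x_{1:m})\to0,
\]
so every pair $(j,c)$ is refuted. Hence $g(x_{1:n})$ almost surely converges
to some $j\in V$ with $\rho_j=\rho$. Since $\bar\theta_j\geq\rho/2$, this
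proves the first claim.

Take $g(y,s)$ from the limit lemma. On input $y$ the computable learner prints
the following generator.
\begin{quote}
Choose $j\geq1$ with probability $2^{-j}$. Simulate $\theta_j$, but release
its $m$th output symbol only after finding an $s\geq m$ with $g(y,s)=j$.
\end{quote}
If $j\neq g(y)$, only finitely many symbols are released. If $j=g(y)$, all
are. So the measure of the infinite outputs is $2^{-g(y)}\bar\theta_{g(y)}$,
and the second claim follows from the first.
\end{pf}

\begin{pf}[ of Theorem~\ref{theo.iid}]
If $p$ is computable, $p^\infty$ has a generator with yield 1. If $\theta$
generates $p^\infty$ with yield $\gamma$, then $\theta\geq\gamma p^\infty$,
and \eqref{eq.coding} gives \eqref{eq.fe}.

Let $p^\infty$ be finitely explainable, and take $\delta$ and $P$ from
Lemma~\ref{lem.table}. For $q\in[0,1]^{\N}$, let $A_m(q)$ be the set of strings
of length $m^4$ in which each of the first $m$ natural numbers $a$ has relative
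frequency at distance at most $1/m$ from $q(a)$. Put
\[
S=\{q: P_{m^4}(A_m(q))\geq\delta-1/m\mbox{ for all }m\geq1\}.
\]
For each $m$ the condition describes a computable finite union of closed
rational boxes, so $S$ is effectively closed. By Chebyshev's inequality, the
complement of $A_m(p)$ has $p^\infty$-probability at most $1/(4m)$. Hence
$p\in S$ by \eqref{eq.ov}. For $q\neq q'$ the sets $A_m(q)$ and $A_m(q')$ are
disjoint for large $m$, so $S$ has at most $1/\delta$ elements. Thus $p$ is
isolated in $S$, and computable.

For the learner, let $p_1,p_2,\ldots$ be the standard enumeration of the lower
semicomputable nonnegative functions on $\N$ with sum at most 1 \cite{LV08}.
Apply Lemma~\ref{lem.learn} to $\theta_j(y)=\prod_tp_j(y_t)$ and the $\Pi_2$
set $V=\{j:\sum_ap_j(a)=1\}$.
\end{pf}

In the rest of this appendix $L$ is finite. A \emph{constraint} on a
probability measure $\phi$ is a non-strict linear inequality, with rational
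coefficients, in finitely many of the numbers $\phi(y)$. Stationarity is a
computable list of constraints. By \eqref{eq.ov}, for rational data the
conditions $\ov{\phi_n}{u}\geq\delta$ and $d(\phi_n,P_n)\leq\epsilon$ are
finite lists of constraints.

\begin{lemma}\label{lem.env}
From an enumeration of constraints one can compute a generator $\theta$ with
the following property. Let $S$ be the set of stationary probability measures
that satisfy the constraints. Suppose $S$ contains an ergodic measure $\rho$,
and $\phi(R_\rho)\geq t>0$ for all $\phi\in S$. Then
$t\rho\leq\theta\leq\rho$, and $\theta$ generates $\rho$ with yield at least
$t$.
\end{lemma}

\begin{pf}
Add the stationarity constraints to the enumeration. Let $\theta^s(y)$ be the
minimum of $\phi(y)$ over the probability measures that satisfy the
constraints enumerated in $s$ steps. This is a finite rational linear program.
If it is infeasible, put $\theta^s=\theta^{s-1}$. Each $\theta^s$ is a
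semimeasure with $\theta^s(\lambda)=1$, because the minimum of a sum is at
least the sum of the minima. The values are nondecreasing in $s$. So
$\theta=\lim_s\theta^s$ is a generator. If $S$ is nonempty, compactness gives
\[
\theta(y)=\min_{\phi\in S}\phi(y).
\]

Under the hypothesis, \eqref{eq.comp} shows that $\phi\geq t\rho$ for all
$\phi\in S$. Also $\rho\in S$. Therefore $t\rho\leq\theta\leq\rho$, and
consequently $t\rho\leq\bar\theta\leq\rho$.

All members of $S$ are stationary, so $\theta(y)\geq\sum_a\theta(ay)$. Apply
this to $yz$, sum over $z\in L^k$, and let $k\to\infty$. We obtain
$\bar\theta(y)\geq\sum_a\bar\theta(ay)$. Summed over $y\in L^n$, both sides
equal $\bar\theta(\lambda)$, so equality holds for every $y$. Thus
$\bar\theta$ is stationary. It is concentrated on $R_\rho$ because
$\bar\theta\leq\rho$. By \eqref{eq.comp} it is a multiple of $\rho$.
\end{pf}

\begin{pf}[ of Theorem~\ref{theo.char}]
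(i)$\Rightarrow$(ii). Take $\delta$ and $P$ from Lemma~\ref{lem.table}. For
$r>0$ put
\[
B_n(r)=\{y\in L^n:\Delta(f(y),\rho)<r\},\qquad
h(r)=\limsup_{n}P_n(B_n(r)).
\]
The function $h$ is nondecreasing. Let $h_0=\inf_{r>0}h(r)$, and fix a rational
$r>0$ with $h(3r)<h_0+\delta/4$. Fix a finitely supported rational vector $g$
with $\Delta(g,\rho)<r$. Let $u_n$ be the restriction of $P_n$ to
$\{y:\Delta(f(y),g)<2r\}$. This set is decidable, contains $B_n(r)$, and is
contained in $B_n(3r)$.

Since $\rho_n(B_n(r))\to1$, there is an $n_0$ with
$\ov{\rho_n}{u_n}\geq\delta/2$ for all $n\geq n_0$. Let $S$ be the set of
stationary probability measures $\phi$ with
\[
\ov{\phi_n}{u_n}\geq\delta/2\qquad\mbox{for all }n\geq n_0 .
\]
Given the finite objects $P,\delta,r,g,n_0$, these constraints can be
enumerated. We have $\rho\in S$. By Lemma~\ref{lem.env} it suffices to show
that $\phi(R_\rho)\geq\delta/4$ for every $\phi\in S$.

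Let $0<r'\leq r$. Taking $A=B_n(r')$ in \eqref{eq.ov} gives, for $n\geq n_0$,
\[
\delta/2\leq\phi_n(B_n(r'))+P_n(B_n(3r))-P_n(B_n(r')).
\]
Let $n$ run through a subsequence on which $P_n(B_n(r'))$ tends to
$h(r')\geq h_0$. It follows that $\limsup_n\phi_n(B_n(r'))\geq\delta/4$. So
with $\phi$-probability at least $\delta/4$ we have $x_{1:n}\in B_n(r')$ for
infinitely many $n$. Since $f(x_{1:n})$ converges $\phi$-almost surely,
\[
\phi\{x:\Delta(f(x),\rho)\leq r'\}\geq\delta/4 .
\]
Letting $r'$ decrease to 0 gives $\phi(R_\rho)\geq\delta/4$.

(ii)$\Rightarrow$(iii). Let $\bar\theta=\gamma\rho$ and $0<\epsilon<1$. The
sums $\sum_{y\in L^n}\theta(y)$ decrease to $\gamma$. Choose $n_0\geq1$ and a
rational $q$ with $\sum_{y\in L^{n_0}}\theta(y)\leq q<\gamma/(1-\epsilon)$. Put
$\theta'=\theta/q$ on strings of length at least $n_0$. On a shorter nonempty
string let $\theta'$ be the sum of its values on the extensions of length
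$n_0$, and put $\theta'(\lambda)=1$. Then $\theta'$ generates $\rho$ with
yield $\gamma/q>1-\epsilon$.

(iii)$\Rightarrow$(iv). We may take $\epsilon<1$ rational. Let $\theta$
generate $\rho$ with yield above $1-\epsilon/2$. Given $n$, find a rational
lower approximation $u$ of $\theta$ on $L^n$ with $|u|>1-\epsilon/2$, and
print $P_n=u/|u|$. On $L^n$ both $u$ and $\bar\theta$ lie below $\theta$, whose
sum is at most 1. So their overlap is at least $1-\epsilon$, and therefore
$\ov{\rho_n}{P_n}\geq1-\epsilon$.

(iv)$\Rightarrow$(i). Suppose only that $\ov{\rho_n}{P_n}\geq\delta>0$ for all
$n$. The strings with $P_n(y)<\delta\rho(y)/2$ contribute at most $\delta/2$
to the overlap. Hence the remaining strings have $\rho$-probability at least
$\delta/2$. Apply \eqref{eq.coding} to them.

(ii)$\Rightarrow$(v)$\Rightarrow$(vi). We have
$\gamma\rho\leq\theta=O(\M)$. Next, \eqref{eq.coding} applied to $\M$ on $L^n$
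gives $K(y|n)\leq\log1/\rho(y)+O(1)$. Take expectations.

(vi)$\Rightarrow$(i). Let $Z=K(x_{1:n}|n)-\log1/\rho(x_{1:n})$. Since
$\E2^{-Z}\leq1$, the negative part of $Z$ has expectation at most 1. So the
positive part has expectation bounded independently of $n$, and Markov's
inequality gives \eqref{eq.fe}. This step uses neither stationarity nor
ergodicity.
\end{pf}

\begin{pf}[ of Theorem~\ref{theo.learn}]
The last statement follows from Theorem~\ref{theo.char}. For the others we
verify the hypothesis of Lemma~\ref{lem.learn}. Call a program
\emph{certified} if
\begin{enumerate}
\item[(a)] it is a table family $P$;
\item[(b)] some stationary probability measure $\phi$ has
$d(\phi_n,P_n)\leq1/20$ for all $n$;
\item[(c)] for every $k\geq1$ there are $n\geq k$ and $B\subseteq L^n$ such
that $P_n(B)>9/10$ and $f(B)$ has $\Delta$-diameter less than $1/k$.
\end{enumerate}
Conditions (a) and (c) are $\Pi_2$. Given (a), condition (b) says by
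compactness that every finite part of an enumerated system of constraints is
feasible. So the set $V$ of certified programs is $\Pi_2$.

For any program $j$, let $\theta_j$ be the generator that
Lemma~\ref{lem.env} computes from the constraints $d(\psi_n,P_n)\leq1/4$ on
$\psi$, enumerated as the program prints its tables.

Let $j\in V$. Take $\phi$ from (b), and $n_k,B_k$ from (c). Then
$\phi_{n_k}(B_k)>17/20$. Pass to a subsequence on which the sets $f(B_k)$
converge to a single point $g$. With $\phi$-probability at least $17/20$ we
have $x_{1:n_k}\in B_k$ for infinitely many $k$, and hence
$\phi\{x:f(x)=g\}\geq17/20$. Since $f(x)$ is almost surely ergodic, $g$ is a
stationary ergodic measure. Call it $\rho_j$.

By \eqref{eq.comp}, $\phi\geq\frac{17}{20}\rho_j$. So each marginal of $\rho_j$
is within $3/20+1/20\leq1/4$ of the corresponding table, and $\rho_j$
satisfies the constraints defining $\theta_j$. If a stationary $\psi$ also
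satisfies them, all its marginals are within $1/2$ of those of $\rho_j$, and
so $\psi(R_{\rho_j})\geq1/2$. By Lemma~\ref{lem.env}, $\theta_j$ generates
$\rho_j$ and $\rho_j/2\leq\theta_j\leq\rho_j$. Being ergodic, any two of the
$\rho_j$ are equal or singular.

Finally, let $\rho$ be stationary, ergodic and finitely explainable. By
Theorem~\ref{theo.char}(iv), some program $j$ is a table family with
$d(\rho_n,P_n)\leq1/20$ for all $n$. It satisfies (b) with $\phi=\rho$, and it
satisfies (c) by the ergodic theorem. Taking $\psi=\rho$ above gives
$\rho(R_{\rho_j})\geq1/2$, so $\rho_j=\rho$. Lemma~\ref{lem.learn} now applies.
\end{pf}

\begin{pf}[ of Theorem~\ref{theo.ex}]
\emph{The source.} A computable construction will \emph{activate} certain
positive integers $k$. It gives each of them a sign $b_k\in\{-1,1\}$ and
rationals $\epsilon_k,r_k\in(0,1)$. For activated $k$, let
$S_k(1),S_k(2),\ldots$ be the following stationary Markov chain on $\{0,1\}$.
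Its first value is 1 with probability $\epsilon_k$. At each later time it is
redrawn from this distribution with probability $r_k$, and otherwise it keeps
its value. The chains are independent. Given the chains, the bits $x_t$ are
independent, and $x_t=1$ with probability
\[
\beta_t=\frac12+\sum_{k\ {\rm activated}}4^{-k}b_kS_k(t)\in[1/6,5/6].
\]
Let $\rho$ be the law of $x$. A countable product of stationary mixing
processes is mixing, and $x$ is a coordinatewise function of the chains and of
independent uniform random variables. So $\rho$ is stationary and mixing. Put
$Z_k=b_kS_k(1)$ if $k$ is ever activated, and $Z_k=0$ otherwise.

\emph{The construction.} Let $e(s)$ be a computable function that takes every
positive integer value infinitely often. Requirement $e$ is directed against
the $e$th program, read as an algorithm that approximates a measure $\nu_e$ to
any requested precision. At any time a requirement has at most one
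\emph{waiting} index. Stage $s\geq1$ has two parts.

First we define a decoder. Let $A_s$ be the finite set of indices activated
before stage $s$, and put
\[
Y_s(t)=\sum_{k\in A_s}4^{-k}b_kS_k(t),\qquad m_s=\frac12+\E Y_s(1).
\]
Compute $N_s>N_{s-1}$, where $N_0=0$, so large that each of
\[
\Bigl|\frac1{N_s}\sum_{t\leq N_s}Y_s(t)-\E Y_s(1)\Bigr|
\qquad\mbox{and}\qquad
\Bigl|\frac1{N_s}\sum_{t\leq N_s}(x_t-\beta_t)\Bigr|
\]
exceeds $4^{-s}/20$ with probability at most $2^{-s}$. Chebyshev's inequality
provides such an $N_s$. Indeed, the average of $S_k$ over $N$ steps has
variance at most $1/(2r_kN)$, and the average of $x_t-\beta_t$ has variance at
most $1/(4N)$, whatever happens at later stages.

For $y\in\{0,1\}^{N_s}$, take the first $z\in\{-1,0,1\}^s$ for which
$m_s+\sum_{k\leq s}4^{-k}z_k$ is closest to the relative frequency of ones in
$y$. Put $D_s(y)=z_s$. For a longer sequence, $D_s$ is evaluated on its first
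$N_s$ bits.

Second, let $e=e(s)$. If $e$ has no waiting index, then $s$ becomes its
waiting index and $\epsilon_s=2^{-e}$. Otherwise let $k$ be its waiting index,
and let $k_1<\cdots<k_m$ be the indices activated for $e$ so far. Put
\[
W_m=\prod_{i\leq m}(1+b_{k_i}D_{k_i}/2).
\]
Spend $s$ steps looking for a sign $b$ for which the approximations printed by
program $e$ certify that
\begin{equation}\label{eq.sign}
\int W_m\,(1+bD_k/2)\,d\nu_e<2 .
\end{equation}
If one is found, activate $k$ with $b_k=b$ and $r_k=12^{-s}/N_s$. Then $k$
stops waiting. At most one index is activated per stage.

\emph{The decoders are eventually right.} Fix $s$. The probability that some
chain outside $A_s$ is redrawn by time $N_s$ is at most
$\sum_{s'\geq s}12^{-s'}\leq2^{-s}$. So, except with probability
$3\cdot2^{-s}$, the relative frequency of ones in $x_{1:N_s}$ differs from
\[
m_s+\sum_{k\leq s,\ k\notin A_s}4^{-k}Z_k
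\]
by at most $4^{-s}/10+4^{-s}/3<4^{-s}/2$. Different $z\in\{-1,0,1\}^s$ give
different sums $\sum_{k\leq s}4^{-k}z_k$, and these sums are multiples of
$4^{-s}$. As $s\notin A_s$, it follows that $D_s(x)=Z_s$. By the
Borel--Cantelli lemma, almost surely $D_s(x)=Z_s$ for all large $s$.

\emph{No computable measure fits.} Let program $e$ compute a measure $\nu_e$.
The average of the left side of \eqref{eq.sign} over the two signs is
$\int W_m\,d\nu_e$, and $W_0=1$. By induction every search for $e$ eventually
succeeds, and $\int W_m\,d\nu_e<2$ for all $m$. Hence
$\nu_e\{W_m>m^2\}\leq2/m^2$.

On the other hand, the variables $b_{k_i}Z_{k_i}=S_{k_i}(1)$ are i.i.d.\ bits
with mean $2^{-e}$. Almost surely there are only finitely many decoding
errors, and every factor of $W_m$ lies in $[1/2,3/2]$. So under $\rho$, almost
surely
\[
\frac1m\log W_m\to2^{-e}\log\frac32>0 .
\]
Thus $W_m>m^2$ for all large $m$, and by Solovay's criterion $x$ is not typical
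for $\nu_e$. There are only countably many $e$.

\emph{The tables.} Given $n$, run $n$ stages. Let $A$ be the set of activated
indices and $B$ the set of waiting indices at that point. For
$z\in\{-1,0,1\}^B$, let $\rho^z$ be the law of $n$ bits drawn with biases
\[
\frac12+\sum_{k\in A}4^{-k}b_kS_k(t)+\sum_{k\in B}4^{-k}z_k .
\]
This is a computable rational distribution, and $\rho^z(y)\geq6^{-n}$. Put
\[
Q_n=\sum_z\Bigl(\prod_{k:\,z_k\neq0}\epsilon_k\Bigr)\rho^z,
\qquad P_n=Q_n/|Q_n| .
\]
Each requirement has at most one waiting index, so
$|Q_n|=\prod_{k\in B}(1+2\epsilon_k)\leq\exp(2)<8$.

An index activated after stage $n$ either lies in $B$ or exceeds $n$. Since
$N_s\geq s$, the probability that one of these chains is redrawn by time $n$ is
at most $\sum_{s>n}12^{-s}\leq6^{-n}$. Outside this event, the true biases up
to time $n$ differ by at most $4^{-n}/3$ from those used in $\rho^z$ with
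$z=(Z_k)_{k\in B}$. This increases the conditional probability of any string,
given the chains, by a factor of at most $(1+2\cdot4^{-n})^n<2$. The vector
$(Z_k)_{k\in B}$ is independent of the chains in $A$, and it equals $z$ with
probability at most $\prod_{k:z_k\neq0}\epsilon_k$. Therefore
\[
\rho(y)\leq2Q_n(y)+6^{-n}\leq3Q_n(y)\leq24P_n(y),
\]
as required.
\end{pf}

\begin{pf}[ of Theorem~\ref{theo.ind}]
We use the alphabet $\{-1,1\}$. For $j\geq1$ put $\eta_j=4^{-j}$ and
$\gamma_j=8^{-j}$. Let $\Phi_j$ be the function with $\Phi_j(0)=0$ whose
derivative at $t$ is $\gamma_jt$, clipped to $[-1,1]$. Then $\Phi_j\geq0$ and
$\Phi_j(t)/|t|\to1$ as $|t|\to\infty$. Also
\begin{equation}\label{eq.taylor}
\Phi_j(t+v)\leq\Phi_j(t)+v\Phi_j'(t)+\gamma_j/2\qquad(v=\pm1).
\end{equation}

The requirements are the pairs $(j,q)$ with
$q\in\{0,\gamma_j,2\gamma_j,\ldots,1-\gamma_j\}$. Each stage visits one
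requirement, and each requirement is visited infinitely often. Suppose stage
$s$ visits $(j,q)$. If it has no waiting index, $s$ becomes its waiting index.
Otherwise let $k$ be that index, let $k_1<\cdots<k_m<k$ be the indices already
activated for $(j,q)$, and put $T_m(y)=\sum_{i\leq m}b_{k_i}y_{k_i}$. Let $u$
be the $s$th rational lower approximation of $\M$ on $L^k$. If $|u|>q$,
activate $k$ with a sign $b_k$ for which
\begin{equation}\label{eq.against}
b_k\sum_{y\in L^k}u(y)\,\Phi_j'(T_m(y))\,y_k\leq0 .
\end{equation}
Under $\mu$ the coordinates are independent. The mean of $x_k$ is $b_k\eta_j$
if $k$ is activated for some $(j,q)$, and 0 if it is never activated.

Let $P_n$ be the product distribution on $L^n$ that uses only the activations
of the first $n$ stages. It differs from $\mu_n$ in at most one coordinate per
requirement. Such a coordinate contributes at most $\eta_j^2$ nats to the
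Kullback--Leibler divergence $D(\mu_n\|P_n)$. The total is at most
$\sum_j8^j16^{-j}=1$. By \eqref{eq.coding},
$\E_\mu K(x_{1:n}|n)\leq H(\mu_n)+O(1)$. The last step in the proof of
Theorem~\ref{theo.char} shows that $\mu$ is finitely explainable.

Let $a=\bar\M(\lambda)>0$. Fix $j$, and take the requirement $(j,q)$ with
$a-\gamma_j\leq q<a$. The sum of $\M$ on every $L^k$ is at least $a$, so this
requirement activates infinitely many indices. For large $k$ that sum is at
most $a+\gamma_j$. Both $u$ and $\bar\M$ lie below $\M$, so the function $u$
used to activate such a $k$ satisfies
$\sum_{y\in L^k}|u(y)-\bar\M(y)|\leq3\gamma_j$. By \eqref{eq.taylor} and
\eqref{eq.against},
\[
\int\Phi_j(T_m)\,d\bar\M\leq4\gamma_jm+O(1)\qquad(m\to\infty).
\]
The set $G_j=\{x:T_m(x)/m\to\eta_j\}$ has $\mu$-measure 1 by the strong law of
large numbers. Fatou's lemma gives $\eta_j\bar\M(G_j)\leq4\gamma_j$, that is,
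$\bar\M(G_j)\leq4\cdot2^{-j}$. Hence $G=\bigcap_jG_j$ has $\mu(G)=1$ and
$\bar\M(G)=0$. Every generator satisfies $\bar\theta=O(\bar\M)$, so
$\bar\theta(G)=0$.
\end{pf}

\end{document}
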